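\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bq}{\underline{q}}
\newcommand{\bs}{\underline{s}}
\newcommand{\bS}{\underline{S}}
\newcommand{\bx}{\underline{x}}
\newcommand{\by}{\underline{y}}
\newcommand{\bY}{\underline{Y}}

\begin{document}
\title{On the Performance of Optimal Block Codes over\\
Finite-State Fading Channels with Rare Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay constraints can force a codeword to span only a few changes of channel state.
For this regime, Hamidi-Sepehr, Chamberland and Pfister gave an upper bound on the failure probability of i.i.d.\ random codes that keeps track of the initial and final states.
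This article gives upper and lower bounds for the best code.
The alphabets are finite, and the state is an input-independent finite Markov chain whose transition probabilities scale as $1/N$, where $N$ is the block length.
There is no feedback, and no symmetry is assumed.
Both bounds equal one Gaussian approximation, optimized over time-varying input distributions, up to $O(N^{1/3}\ln^2N)$ nats in the code size and $O(1/N)$ in probability.
They hold whether or not the receiver knows the state.
An example shows that the exponent $1/3$ cannot be lowered.
For a class of two-state channels with known initial state, i.i.d.\ ensembles are shown to miss the optimal failure probability by an arbitrarily large factor at rates just above the compound capacity.
\end{abstract}

\section{Introduction}

Interactive wireless services leave little time for coding.
When a codeword lasts about as long as a fade, it meets only a few channel states, and its fate depends on the state in which it starts.
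The state in which it ends then affects the next codeword.
A queueing analysis of such a link needs the joint probability of a decoding failure and of the final state, given the initial state.

Hamidi-Sepehr, Chamberland and Pfister~\cite[Theorem~2]{HCP12} bounded this probability by adapting the exponential bound of Gallager~\cite{Gallager}.
They evaluated their bound in the rare-transition regime, where the expected number of state changes per block stays constant as the block length $N$ grows.
The longer version~\cite{HCP14} tightens the bound by optimizing Gallager's parameter for each state type.
Both bounds concern codewords with i.i.d.\ symbols and a receiver that knows the state.
This article asks how well the best code can do.

Several neighboring problems are understood.
Gaussian approximations are available for memoryless channels~\cite{PPV10} and for the Gilbert-Elliott channel with fixed transition probabilities~\cite{PPV11}.
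Channels whose state never changes during a block are treated in~\cite{Pol13,YDKP,YHN}.
In particular, Yagi, Han and Nomura~\cite{YHN} find the $\varepsilon$-capacity of mixed memoryless channels, and the second-order rate when the components are well ordered.
Tomamichel and Tan~\cite{TT} allow a general state process known at both terminals.
Their first-order result extends to an uninformed transmitter when all states share a capacity-achieving input.
A shared optimal input is also assumed in the recent study of within-block switching by Razeghi~\cite{Raz}.
Without one, the general formula of Verd\'u and Han~\cite{VH} still applies, but it optimizes over all input processes.

A transmitter that lacks a shared optimal input must decide which states to favor, and the decision can change along the codeword.
A related effect appears in the power allocation of Zeng, Zhang and Cui~\cite{ZZC} for Gaussian channels that die at a random time.
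Performance then depends on when each state occurs, so the types of the codeword and of the state sequence no longer determine it.

We show that a time-varying input distribution, which we call a profile, is the right replacement for the type.
For every finite-alphabet channel with rare, input-independent transitions and no feedback, Theorem~\ref{thm:main} determines the optimal failure probability up to $O(N^{1/3}\ln^2N)$ nats and an additive $O(1/N)$.
This is finer than the $\sqrt N$ scale of the channel noise, and Theorem~\ref{thm:sharp} shows that the exponent $1/3$ is the best possible for this approximation.
The main step is a converse that assigns to each codeword one profile, valid for all state sequences with few transitions.
Theorem~\ref{thm:two} applies the result to two-state channels whose compound capacity is below both individual capacities.
With a known initial state, the ensembles of~\cite{HCP12,HCP14} are then suboptimal even in the limit, at rates just above the compound capacity.
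When the second state is absorbing and some regularity conditions hold, we also find the exact limit and the next term, of order $\sqrt{\ln N/N}$, over an interval of rates.

Our bounds have additive error terms and unspecified constants.
They do not replace the exponential bounds at rates where failures are exponentially rare.

\section{Modeling and Matching Bounds}

The input, output and state at time $n$ are $X_n\in\mathcal X$, $Y_n\in\mathcal Y$ and $S_n\in\mathcal S$.
As in~\cite{HCP12}, the channel law is
\[
\Pr(Y_n=y,S_n=s\mid X_n=x,S_{n-1}=s')=\mathbf P_N(s',s)\,W_s(y|x).
\]
Given the state sequence $\bs=(s_1,\dots,s_N)$, the channel is thus $W_{\bs}(\by|\bx)=\prod_nW_{s_n}(y_n|x_n)$.

\begin{assumption}\label{as}
The sets $\mathcal X$, $\mathcal Y$ and $\mathcal S$ are finite, the channels $W_s$ are fixed, and $\mathbf P_N=\mathbf I+\mathbf A/N+O(N^{-2})$ for a fixed transition-rate matrix $\mathbf A$.
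There are $M$ equally likely messages, and the codeword depends only on the message.
\end{assumption}

The chain may be reducible, and $W_s$ may have zero entries.
Logarithms are natural.
In this section and the next, $N$ is sufficiently large, and this threshold and all constants depend only on $\{W_s\}$ and $\{\mathbf P_N\}$.

Let $\mathcal P$ be the set of distributions on $\mathcal X$.
For $Q\in\mathbb R^{\mathcal X}$, write $QW_s(y)=\sum_xQ(x)W_s(y|x)$.
For $Q\in\mathcal P$ and $Q(x)>0$, let $d_s(x,Q)$ and $v_s(x,Q)$ be the mean and variance of $\ln[W_s(Y|x)/QW_s(Y)]$ when $Y\sim W_s(\cdot|x)$.
The mutual information and the conditional information variance are
\[
I_s(Q)=\sum_xQ(x)d_s(x,Q),\qquad V_s(Q)=\sum_xQ(x)v_s(x,Q).
\]
Both are continuous on $\mathcal P$, as is the unconditional information variance~\cite[Lemma~62]{PPV10}.

A \emph{profile} is a sequence $\bq=(q_1,\dots,q_N)\in\mathcal P^N$.
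Let $G$ be a standard normal variable, independent of everything else, with distribution function $\Phi$.
Define
\[
I(\bq,\bs)=\sum_nI_{s_n}(q_n),\qquad V(\bq,\bs)=\sum_nV_{s_n}(q_n),\qquad
\Gamma_{\bq,\bs}(L)=\Pr\Big(I(\bq,\bs)+\sqrt{V(\bq,\bs)}\,G\le L\Big).
\]

We need two known results.
The first is the scalar case of a theorem of Zaitsev.
The second is a theorem of B\'ar\'any and Grinberg, applied to the sets $B_j-b_j$.

\begin{lemma}[\cite{Zaitsev}]\label{lem:zaitsev}
There is an absolute constant $c_0$ with the following property.
If $\Sigma$ has variance $v$ and is a finite sum of independent zero-mean variables bounded in absolute value by $b$, then for all real $L$ and $t>0$,
\[
\Pr(\sqrt v\,G\le L-t)-c_0e^{-t/(c_0b)}\le\Pr(\Sigma\le L)\le\Pr(\sqrt v\,G\le L+t)+c_0e^{-t/(c_0b)}.
\]
\end{lemma}

\begin{lemma}[\cite{BG}]\label{lem:select}
Let $B_1,\dots,B_m$ be sets of vectors of norm at most $\rho$ in a normed space of dimension $\nu$, and let $b_j$ lie in the convex hull of $B_j$.
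There are $z_j\in B_j$ such that $\|\sum_{j\le i}(z_j-b_j)\|\le4\nu\rho$ for every $i\le m$.
\end{lemma}

We first condition on the state sequence.
A \emph{run} is a maximal interval on which the state is constant, and $\mathcal S_{N,k}$ is the set of sequences with at most $k$ runs.

\begin{proposition}\label{prop}
Suppose Assumption~\ref{as} holds.
Let $M\ge1$ and $1\le k\le N/\ln^2N$, and put
\[
\Delta=k^{2/3}N^{1/3}(\ln N)^{4/3},\qquad\eta=\exp(-N^{1/3}).
\]
There is a constant $c$ for which the following statements hold.
\begin{enumerate}
\item[(a)] For every profile $\bq$, there is a code of size $M$, with a decoder that does not observe the state, such that every message fails with probability at most
\[
\Gamma_{\bq,\bs}(\ln M+c\Delta)+\eta\qquad\text{for all }\bs\in\mathcal S_{N,k}.
\]
\item[(b)] For every code of size $M$, even with a decoder that observes the state, there are profiles $\bq^1,\dots,\bq^M$ such that the average failure probability satisfies
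\[
P_{e|\bs}\ge\frac1M\sum_{m=1}^M\Gamma_{\bq^m,\bs}(\ln M-c\Delta)-\eta\qquad\text{for all }\bs\in\mathcal S_{N,k}.
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Section~\ref{sec:derivation}.
\end{IEEEproof}

Next we average over the state.
Let $S(t)$ be the continuous-time chain with rate matrix $\mathbf A$.
A \emph{continuous-time profile} is a measurable map $q:[0,1]\to\mathcal P$.
Set
\begin{gather*}
J(q)=\int_0^1I_{S(t)}(q(t))\,dt,\qquad U(q)=\int_0^1V_{S(t)}(q(t))\,dt,\\
\Psi_{ij}(q,L)=\Pr\Big(NJ(q)+\sqrt{NU(q)}\,G\le L,\ S(1)=j\ \Big|\ S(0)=i\Big).
\end{gather*}
Let $P_{e,j|i}$ be the probability that decoding fails and $S_N=j$, given $S_0=i$.
Different pairs $(i,j)$ may call for different codes, so we fix weights $w_{ij}\in[0,1]$ and define
\[
P_N^*(M)=\min_{\text{codes of size }M}\ \sum_{i,j}w_{ij}P_{e,j|i},\qquad
\Psi_N(L)=\inf_q\sum_{i,j}w_{ij}\Psi_{ij}(q,L).
\]
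The choice $w_{ij}=\Pr(S_0=i)$ gives the usual failure probability.
Every statement about $P_N^*$ holds both with and without state information at the receiver.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, there is a constant $c$ such that, with $\Delta_N=cN^{1/3}\ln^2N$, the following holds for all $M$.
For every continuous-time profile $q$, some code of size $M$ whose decoder does not observe the state satisfies
\begin{equation}\label{eq:upper}
P_{e,j|i}\le\Psi_{ij}(q,\ln M+\Delta_N)+c/N\qquad\text{for all }i,j.
\end{equation}
For every code of size $M$, there are continuous-time profiles $q^1,\dots,q^M$ such that
\begin{equation}\label{eq:lower}
P_{e,j|i}\ge\frac1M\sum_m\Psi_{ij}(q^m,\ln M-\Delta_N)-c/N\qquad\text{for all }i,j.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\Psi_N(\ln M-\Delta_N)-O(1/N)\le P_N^*(M)\le\Psi_N(\ln M+\Delta_N)+O(1/N).
\end{equation}
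\end{theorem}
\begin{IEEEproof}
Since $\mathbf P_N=e^{\mathbf A/N}+O(N^{-2})$, the two chains can be started in state $i$ and coupled so that $S_n=S(n/N)$ for all $n\le N$, except with probability $O(1/N)$.
Take $k=\lceil\ln N\rceil$.
The number of jumps of $S(t)$ in $[0,1]$ is dominated by a Poisson variable of fixed mean, so it is below $k$ except with probability $O(1/N)$.

Let $f=(I_s,V_s)_{s\in\mathcal S}$.
Say that $\bq$ and $q$ are matched if
\[
\sum_{l\le n}f(q_l)-N\int_0^{n/N}f(q(t))\,dt=O(1)\qquad\text{for all }n\le N.
\]
Each $\bq$ is matched to its step function.
Each $q$ is matched to some $\bq$ by Lemma~\ref{lem:select}, because the average of $f(q(t))$ over $((n-1)/N,n/N]$ lies in the convex hull of its values there.

For matched profiles, and outside the two exceptional events, summing over the sojourns of $S(t)$ shows that $I(\bq,\bS)-NJ(q)$ and $V(\bq,\bS)-NU(q)$ are $O(k)$.
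Moreover, $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, and $|G|\le2\sqrt{\ln N}$ except with probability $O(N^{-2})$.
Hence $I(\bq,\bS)+\sqrt{V(\bq,\bS)}\,G$ and $NJ(q)+\sqrt{NU(q)}\,G$ differ by $O(\ln N)$, except with probability $O(1/N)$.
Averaging Proposition~\ref{prop} over the sequences that end in $j$ gives \eqref{eq:upper} and \eqref{eq:lower}.
Their weighted sums give \eqref{eq:main}.
\end{IEEEproof}

\begin{corollary}\label{cor}
Suppose Assumption~\ref{as} holds.
Let $M=\lceil e^{NR}\rceil$ with $R>0$, let $\epsilon_N=\sqrt{\ln N/N}$, and define
\[
F(R)=\inf_q\sum_{i,j}w_{ij}\Pr\big(J(q)\le R,\ S(1)=j\mid S(0)=i\big).
\]
For some constant $c$,
\[
F(R-c\epsilon_N)-c/N\le P_N^*(M)\le F(R+c\epsilon_N)+c/N.
\]
In particular, $P_N^*(M)\to F(R)$ at every continuity point of $F$.
For almost every $R$, the difference is $O(\epsilon_N)$, with a constant that depends on $R$ and the weights.
\end{corollary}
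\begin{IEEEproof}
The variable $U(q)$ is uniformly bounded, and $\Pr(|G|>2\sqrt{\ln N})=O(N^{-2})$.
The inequalities therefore follow from \eqref{eq:main}.
The function $F$ is monotone, so it is differentiable almost everywhere.
\end{IEEEproof}

On the Gilbert-Elliott channel, the uniform input maximizes every $I_s$, so a constant profile attains $F$.
The limit is then an outage probability given by the occupation-time laws in~\cite{HCP12}, in agreement with~\cite[Remark~1]{TT}.
Section~\ref{sec:two} shows that constant profiles do not suffice in general.

\section{Derivation of the Conditional Bounds}\label{sec:derivation}

This section proves Proposition~\ref{prop}.
We use repeatedly that $k\ln N\le\Delta$ and $N^{1/3}\ln N\le\Delta$.

\subsection{A Gaussian Comparison}

Let $u$ be the uniform distribution on $\mathcal X$.
Call a profile \emph{regular} if $q_n(x)\ge u(x)/N$ for all $n$ and $x$.
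Fix a regular profile, a word $\bx$ and a sequence $\bs$, and let $\bY\sim W_{\bs}(\cdot|\bx)$.
The sum
\[
\imath=\sum_n\ln\frac{W_{s_n}(Y_n|x_n)}{q_nW_{s_n}(Y_n)}
\]
has mean $d=\sum_nd_{s_n}(x_n,q_n)$ and variance $v=\sum_nv_{s_n}(x_n,q_n)$.
Its terms are independent and of size $O(\ln N)$.
For all $V\ge0$ and all $L$, we claim that
\begin{equation}\label{eq:gauss}
\Pr(d+\sqrt VG\le L-h)-\frac\eta2\le\Pr(\imath\le L)\le\Pr(d+\sqrt VG\le L+h)+\frac\eta2,
\end{equation}
where
\begin{equation}\label{eq:h}
h=2\sqrt{N^{1/3}|v-V|}+O(N^{1/3}\ln N).
\end{equation}
Indeed, Lemma~\ref{lem:zaitsev} with $t$ a large multiple of $N^{1/3}\ln N$ has error at most $c_0\eta^2$.
Also, $|\sqrt v-\sqrt V|\,|G|\le2\sqrt{N^{1/3}|v-V|}$ except with probability $2\eta^2$.

\subsection{The Upper Bound: State Unknown at the Receiver}

With independent symbols, $d$ may fluctuate by $\sqrt N$ from one codeword to another.
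We restrict the ensemble to words on which this fluctuation is $O(\Delta)$ for every $\bs\in\mathcal S_{N,k}$.

\subsubsection{Making the Profile Regular}
For $Q\in\mathcal P$ and $0<t\le1/N$, let $Q_t=(1-t)Q+tu$.
The log-likelihood ratios under $Q_t$ are $O(\ln(1/t))$, and
\[
\sum_{x,y}Q_t(x)W_s(y|x)\Big|\frac{d}{dt}\ln Q_tW_s(y)\Big|=\sum_y|(u-Q)W_s(y)|\le2.
\]
So the derivatives of $I_s(Q_t)$ and $V_s(Q_t)$ are $O(\ln^2(1/t))$.
By integration, replacing each $q_n$ with $\tilde q_n=(1-1/N)q_n+u/N$ changes $I(\bq,\bs)$ and $V(\bq,\bs)$ by $O(\ln^2N)$.
In this subsection, $\imath$, $d$ and $v$ refer to the regular profile $(\tilde q_n)$, and $\mu=\prod_n\tilde q_n$.

\subsubsection{Choosing the Admissible Words}
Let $\nu=2|\mathcal S|$, give $\mathbb R^\nu$ the maximum norm, and define
\[
\xi_n(x)=\Big(d_s(x,\tilde q_n)-I_s(\tilde q_n),\ \frac{v_s(x,\tilde q_n)-V_s(\tilde q_n)}{\ln N}\Big)_{s\in\mathcal S}.
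\]
Under $\mu$, these vectors are independent, have mean zero, and have norm $O(\ln N)$.
Cut $\{1,\dots,N\}$ into segments of length $\ell=\lceil(N/k)^{2/3}(\ln N)^{-1/3}\rceil$, the last one possibly shorter.
Let $\rho=c_1\sqrt\ell\,(\ln N)^{3/2}$.
Both $k\rho$ and $\lceil N/\ell\rceil\ln N$ are $O(\Delta)$.

On segment $j$, discard the words for which some partial sum of the $\xi_n$ has norm above $\rho$.
By Hoeffding's inequality, they have probability at most $N^{-3}$ when $c_1$ is large.
Group the other words according to the cell of a cubic grid of side $1/N$ that contains their total sum.
There are at most $(2\rho N+2)^\nu\le N^{2\nu}$ groups.
Discard also the groups of probability below $N^{-2\nu-3}$.
The total discarded probability is at most $2N^{-3}$.
Hence the conditional mean $b_j$ of the total sum, over the retained words, has norm at most $1/N$.

Apply Lemma~\ref{lem:select}, with $B_j$ the set of total sums of retained words.
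Let $\mathcal A$ be the set of words whose $j$th segment belongs to the group of $z_j$ for every $j$.
Then
\begin{equation}\label{eq:mass}
\mu(\mathcal A)\ge N^{-(2\nu+3)\lceil N/\ell\rceil}=e^{-O(\Delta)}.
\end{equation}
Every $\bx\in\mathcal A$ has $\|\sum_{i\le n}\xi_i(x_i)\|\le4\nu\rho+2+\rho$ for all $n$.
Summing over the runs of $\bs\in\mathcal S_{N,k}$ gives
\[
d=I(\bq,\bs)+O(\Delta),\qquad v=V(\bq,\bs)+O(\Delta\ln N).
\]
Thus $h=O(\Delta)$ in \eqref{eq:h} for $V=V(\bq,\bs)$, and \eqref{eq:gauss} yields
\begin{equation}\label{eq:each}
\Pr(\imath\le L)\le\Gamma_{\bq,\bs}(L+O(\Delta))+\eta/2\qquad(\bx\in\mathcal A,\ \bs\in\mathcal S_{N,k}).
\end{equation}

\subsubsection{Coding and Decoding}
We decode with a mixture of likelihoods, as is classical for compound channels~\cite{BBT}.
Let $r_{\bs}=\prod_n\tilde q_nW_{s_n}$, and let $\bar W$ and $\bar r$ be the sums of $W_{\bs}$ and $r_{\bs}$ over $\mathcal S_{N,k}$.
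The number of terms is $K\le(N|\mathcal S|)^k=e^{O(\Delta)}$.
Draw $2M$ codewords independently from $\mu(\cdot|\mathcal A)$, and put $\gamma=e^{c_2\Delta}$.
The decoder outputs $m$ if it is the only index that passes the test
\[
\bar W(\by|\bx_m)>M\gamma\,\bar r(\by).
\]

Suppose that $m$ is sent and the state sequence is $\bs$.
If $\imath>\ln(M\gamma^2)$ and $\bar r(\bY)\le\gamma r_{\bs}(\bY)$, then $m$ passes.
So the failure probability is at most $\Pr(\imath\le\ln(M\gamma^2))+e(m,\bs)$, where $e(m,\bs)$ is the probability that $\bar r(\bY)>\gamma r_{\bs}(\bY)$ or that another index passes.

Averaged over the ensemble, the law of $\bY$ is at most $r_{\bs}/\mu(\mathcal A)$.
The first event in $e(m,\bs)$ therefore has average probability at most $K/(\gamma\mu(\mathcal A))$.
The mean of $\bar W(\by|\cdot)$ under $\mu$ is $\bar r(\by)$.
By Markov's inequality and a union bound, the second event has average probability at most $2/(\gamma\mu(\mathcal A))$.
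In view of \eqref{eq:mass}, a large $c_2$ gives
\[
\mathbb E\sum_{\bs\in\mathcal S_{N,k}}e(m,\bs)\le\frac{K(K+2)}{\gamma\mu(\mathcal A)}\le\frac\eta4.
\]
Some codebook thus has $M$ indices with $\sum_{\bs}e(m,\bs)\le\eta/2$.
Keeping only these and using \eqref{eq:each} proves part~(a).

\subsection{The Lower Bound: State Known at the Receiver}

For any distribution $\pi$ on $\mathcal Y^N$, which may depend on $\bs$, and any $t>0$,
\begin{equation}\label{eq:HN}
P_{e|\bs}\ge\frac1M\sum_m\Pr\Big(\ln\frac{W_{\bs}(\bY|\bx_m)}{\pi(\bY)}\le\ln M-t\ \Big|\ m\text{ is sent}\Big)-e^{-t}.
\end{equation}
This is the inequality of Hayashi and Nagaoka~\cite{HN}.
It holds because the displayed event and correct decoding of $m$ occur together with probability at most $Me^{-t}\pi(\mathcal D_m)$, where the decoding regions $\mathcal D_m$ are disjoint.

One could take the profile of a codeword to be its type on segments of length $\ell$.
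Describing these types costs about $(N/\ell)\ln N$ nats, and a transition inside a segment can cost about $\ell$ nats.
The total exceeds $\sqrt N$, which is too much.
We use instead a profile whose variation lowers $d$ in every state, by enough to pay for its description.

\begin{lemma}\label{lem:string}
For any $p_1,\dots,p_N\in\mathcal P$ and $\lambda>0$, there is a profile $\bq$ such that, with $Z_n=\sum_{i\le n}(q_i-p_i)$:
\begin{enumerate}
\item[(i)] $\|Z_n\|_1=O(\lambda)$ for all $n$;
\item[(ii)] for all $s$, $y$ and $n<N$, we have $Z_nW_s(y)\ge\lambda$ if $q_{n+1}W_s(y)>q_nW_s(y)$, and $Z_nW_s(y)\le-\lambda$ if $q_{n+1}W_s(y)<q_nW_s(y)$;
\item[(iii)] $\min_nq_n(x)\ge\min_np_n(x)$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:string}.
\end{IEEEproof}

In one dimension, these are properties of the taut string used in nonparametric regression~\cite{DK}.
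The point of Lemma~\ref{lem:string} is that one string works for all the linear forms $W_s(y|\cdot)$ together.
The next lemma bounds the description cost.
Bounds of this kind are known in online learning~\cite{KKM,BW}, and we prove the version we need.

\begin{lemma}\label{lem:mix}
There is a constant $c_3\ge1$ such that, for every nonempty $\mathcal Y'\subseteq\mathcal Y$, $n\le N$ and $\delta\ge1/N$, some distribution $\pi'$ on $(\mathcal Y')^n$ has the following property.
For all distributions $r_1,\dots,r_n$ on $\mathcal Y'$ with entries at least $N^{-2}$, and all $\by\in(\mathcal Y')^n$,
\[
\ln\frac{\prod_ir_i(y_i)}{\pi'(\by)}\le\frac{n\delta^2}8+c_3\Big(1+\frac1\delta\sum_{i<n}\|\ln r_{i+1}-\ln r_i\|_1\Big)\ln N.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mix}.
\end{IEEEproof}

Put $\lambda=(N\ln N/k)^{1/3}$, so that
\begin{equation}\label{eq:balance}
k\lambda\ln N=N\lambda^{-2}\ln^2N=\Delta.
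\end{equation}
Given a codeword $\bx$, apply Lemma~\ref{lem:string} to $p_n=(1-1/N)\mathbf 1_{x_n}+u/N$, where $\mathbf 1_x$ is the point mass at $x$.
The resulting profile $\bq$ is regular by (iii), and it does not depend on the state sequence.

Now fix $\bs\in\mathcal S_{N,k}$, and consider a run $\{a+1,\dots,b\}$ in state $s$.
Let $\mathcal Y_s$ be the set of outputs that are possible in this state.
On $\mathcal Y_s$ we have $q_nW_s\ge N^{-2}$, and we write $g_n=\ln q_nW_s$.
Let $T$ be the sum, over all runs, of $\sum_{n=a+1}^{b-1}\|g_{n+1}-g_n\|_1$.
For any vectors $f_n\in\mathbb R^{\mathcal X}$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{n=a+1}^b\langle p_n-q_n,f_n\rangle=\langle Z_a,f_{a+1}\rangle-\langle Z_b,f_b\rangle+\sum_{n=a+1}^{b-1}\langle Z_n,f_{n+1}-f_n\rangle.
\end{equation}

First take $f_n=d_s(\cdot,q_n)$.
The boundary terms are $O(\lambda\ln N)$ by (i), and (ii) gives
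\[
\langle Z_n,f_{n+1}-f_n\rangle=-\sum_{y\in\mathcal Y_s}Z_nW_s(y)\big(g_{n+1}(y)-g_n(y)\big)\le-\lambda\|g_{n+1}-g_n\|_1.
\]
Also, $\langle p_n,f_n\rangle=f_n(x_n)+O(\|f_n\|_\infty/N)$.
Adding over the runs and using \eqref{eq:balance}, we get
\begin{equation}\label{eq:mean}
d\le I(\bq,\bs)-\lambda T+O(\Delta).
\end{equation}

Next take $f_n=v_s(\cdot,q_n)$, which is $O(\ln^2N)$.
The identity $\operatorname{Var}X-\operatorname{Var}X'=\operatorname{Cov}(X-X',X+X')$ shows that $\|f_{n+1}-f_n\|_\infty\le O(\ln N)\|g_{n+1}-g_n\|_1$.
By \eqref{eq:parts} and (i),
\[
|v-V(\bq,\bs)|\le O(\ln N)(\lambda T+\Delta).
\]
For $V=V(\bq,\bs)$, the arithmetic--geometric mean inequality then turns \eqref{eq:h} into
\begin{equation}\label{eq:hT}
h\le\tfrac12(\lambda T+\Delta)+O(N^{1/3}\ln N)=\tfrac12\lambda T+O(\Delta).
\end{equation}

Finally, let $\pi$ be the product over the runs of the distributions in Lemma~\ref{lem:mix}, with $\mathcal Y'=\mathcal Y_s$ and $\delta=2c_3(\ln N)/\lambda$.
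It does not depend on the codeword.
Since $N\delta^2=O(\Delta)$ by \eqref{eq:balance},
\begin{equation}\label{eq:cost}
\ln\frac{W_{\bs}(\bY|\bx)}{\pi(\bY)}\le\imath+\tfrac12\lambda T+O(\Delta).
\end{equation}
The two losses of $\lambda T/2$ in \eqref{eq:hT} and \eqref{eq:cost} are canceled by the gain in \eqref{eq:mean}.
Explicitly, \eqref{eq:gauss} gives
\begin{align*}
\Pr\Big(\ln\frac{W_{\bs}(\bY|\bx)}{\pi(\bY)}\le\ln M-\Delta\Big)
&\ge\Pr\big(\imath\le\ln M-\tfrac12\lambda T-O(\Delta)\big)\\
&\ge\Pr\Big(d+\sqrt{V(\bq,\bs)}\,G\le\ln M-\lambda T-O(\Delta)\Big)-\eta/2\\
&\ge\Gamma_{\bq,\bs}(\ln M-O(\Delta))-\eta/2.
\end{align*}
Substituting into \eqref{eq:HN} with $t=\Delta$, and noting that $e^{-\Delta}\le\eta/2$, proves part~(b).

\section{Optimal Failure Probability for Two-State Channels}\label{sec:two}

Let $\mathcal S=\{1,2\}$, with rate $\alpha>0$ from state 1 to state 2 and rate $\beta\ge0$ in the other direction.
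Suppose that the channel starts in state 1, so that $w_{1j}=1$ and $w_{2j}=0$.
Write $C_s=\max_QI_s(Q)$, and let $C_0=\max_Q\min_sI_s(Q)$ be the compound capacity.
We consider channels for which
\begin{equation}\label{eq:conflict}
C_0<\min\{C_1,C_2\}.
\end{equation}
Let $Q_1$ attain $C_1$, and let $Q_0$ attain $C_0$.
By the minimax theorem, there is $\theta\in[0,1]$ such that
\[
\bar I=\theta I_1+(1-\theta)I_2\le C_0\quad\text{on }\mathcal P.
\]
Condition \eqref{eq:conflict} forces $0<\theta<1$, and hence $I_1(Q_0)=I_2(Q_0)=C_0$.
Let $\Lambda$ be the time that $S(t)$ spends in state 1 during $[0,1]$.

\begin{theorem}\label{thm:two}
In this setting, suppose that Assumption~\ref{as} and \eqref{eq:conflict} hold.
Let $C_0<R<C_1$, $M=\lceil e^{NR}\rceil$ and $\tau_0=(R-C_0)/(C_1-C_0)$.
\begin{enumerate}
\item[(a)] The best codes satisfy $\limsup_NP_N^*(M)\le1-e^{-\alpha\tau_0}$.
For i.i.d.\ ensembles, with any input distributions and any decoders, the ensemble-average failure probability has lower limit at least
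\[
\min\{\Pr(\Lambda<\theta),\Pr(\Lambda>\theta)\}>0.
\]
\item[(b)] Suppose also that $\beta=0$ and $1-e^{-\alpha\tau_0}<e^{-\alpha}$, that $Q_1$ and $Q_0$ are the only maximizers of $I_1$ and $\bar I$ respectively, and that $Q_0$ has full support.
With $V_*=\tau_0V_1(Q_1)+(1-\tau_0)V_1(Q_0)$,
\[
P_N^*(M)=1-e^{-\alpha\tau_0}+\Big(\frac{\alpha e^{-\alpha\tau_0}\,\theta\sqrt{V_*}}{C_1-C_0}+o(1)\Big)\sqrt{\frac{\ln N}N}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For $t_1\in(\tau_0,1)$, use $Q_1$ until time $t_1$ and $Q_0$ afterwards.
Unless the chain jumps before $t_1$, we have $J(q)=t_1C_1+(1-t_1)C_0>R$.
Corollary~\ref{cor} and the limit $t_1\downarrow\tau_0$ give the first claim.

For an i.i.d.\ ensemble with distribution $Q$, the affine function $z\mapsto zI_1(Q)+(1-z)I_2(Q)$ is at most $C_0$ at $z=\theta$.
It is therefore at most $C_0$ on $[0,\theta]$ or on $[\theta,1]$.
Take any $\bs$ whose fraction of time in state 1 lies in that interval.
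Average \eqref{eq:HN} over the ensemble, with $\pi=\prod_nQW_{s_n}$ and $t=\sqrt N$.
The log-likelihood ratio has mean at most $NC_0$ and variance $O(N)$, uniformly in $Q$.
By Chebyshev's inequality, decoding fails with conditional probability $1-o(1)$.
The fraction of time in state 1 converges in law to $\Lambda$, which completes part~(a).
Part~(b) is proved in Appendix~\ref{app:two}.
\end{IEEEproof}

As $R\downarrow C_0$, the first bound in part~(a) tends to zero while the second stays fixed.
No sharper analysis of the ensembles in~\cite{HCP12,HCP14} can close this gap.

We now show that the power of $N$ in Theorem~\ref{thm:main} is necessary.
Label the two states $\pm1$.
Let the initial state be uniform, so that $w_{ij}=1/2$, and let the state flip with probability $\alpha/N$ at each step.
The input is a pair $(a,b)\in\{\pm1\}\times\{0,1\}$.
In state $s$, the output is $(a,b)$ if $a=s$, and $(a,*)$ otherwise.
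This channel is deterministic in each state, and the uniform input gives $I_s=\frac32\ln2$ and $V_s=0$.
Hence $\Psi_N(L)=0$ for all $L<\frac32N\ln2$.

\begin{theorem}\label{thm:sharp}
For this channel, fix $0<\varepsilon<\alpha e^{-\alpha}/4$, and let $M^*$ be the largest $M$ with $P_N^*(M)\le\varepsilon$.
Then
\[
\ln M^*=\tfrac32N\ln2-\Theta(N^{1/3}).
\]
In particular, the upper bound in \eqref{eq:main} is false if $\Delta_N$ is replaced by $o(N^{1/3})$, even if $O(1/N)$ is relaxed to $o(1)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\section{Numerical Results}

We evaluate Theorem~\ref{thm:two} for two mirror-image Z-channels.
In state 1, input 0 is received correctly and input 1 produces a uniform bit.
In state 2, the roles of 0 and 1 are exchanged.
Here $Q_1(1)=2/5$, $Q_0$ is uniform, $\theta=1/2$, and
\[
C_1=C_2=\ln\tfrac54\approx0.2231,\qquad C_0=\tfrac34\ln\tfrac43\approx0.2158.
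\]
The maximizers are unique by strict concavity.
With $\alpha=1/2$ and $\beta=0$, part~(b) applies at every rate in $(C_0,C_1)$ and gives the following limits.

\begin{center}
\begin{tabular}{l|ccc}
$\tau_0$ & $0.01$ & $0.10$ & $0.25$\\\hline
Best code (exact limit) & $0.0050$ & $0.0488$ & $0.1175$\\
Any i.i.d.\ ensemble (lower bound) & $0.221$ & $0.221$ & $0.221$
\end{tabular}
\end{center}

Since $V_1(Q_1)=\frac1{10}\ln^24$ and $V_1(Q_0)=\frac18\ln^23$, we have $V_*>0$.
The order $\sqrt{\ln N/N}$ in Corollary~\ref{cor} is thus attained on a whole interval of rates.
Because $C_1-C_0$ is small in this example, the limits in the table are approached slowly.

\section{Conclusion}

For finite-alphabet channels with rare, input-independent transitions and no feedback, the optimal failure probability is described by a Gaussian approximation optimized over input profiles.
The description retains the initial and final states.
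It is accurate to $O(N^{1/3}\ln^2N)$ nats and $O(1/N)$ in probability, and the exponent $1/3$ cannot be improved.
We have not determined whether the logarithmic factor is needed, and we have solved the optimization over profiles only in special cases.

\appendices

\section{Proof of Lemma~\ref{lem:string}}\label{app:string}

Let $\mathcal E=\{z\in\mathbb R^{\mathcal X}:\sum_xz(x)=0\}$, with the Euclidean norm.
Project the vectors $\pm W_s(y|\cdot)$ and $\pm\mathbf 1_x$ orthogonally onto $\mathcal E$, and let $\mathcal L$ be the set of nonzero projections.

\emph{An invariant convex set.}
We first construct a compact convex set $\mathcal K\subset\mathcal E$ that contains $0$ and, for every $a\in\mathcal L$, is mapped into itself by the orthogonal projection onto $\{z:\langle a,z\rangle=1\}$.
This is a form of the theorem of Aharoni, Duchet and Wajnryb~\cite{ADW} that successive projections onto finitely many hyperplanes stay bounded.
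We give a direct proof.

Let $\mathcal H$ consist of $\mathcal E$ and all intersections of the subspaces $a^\perp\subset\mathcal E$, $a\in\mathcal L$.
Positive semidefinite quadratic forms with the same null space are comparable.
So there is $\kappa>0$ such that, for all $H\in\mathcal H$, $a\in\mathcal L$ and $z\in\mathcal E$,
\[
\operatorname{dist}(z,H\cap a^\perp)^2\le\kappa\big(\operatorname{dist}(z,H)^2+\langle a,z\rangle^2\big).
\]
Set $m_0=0$ and $m_{i+1}=m_i+\kappa(m_i+1)+1$.
With $\Pi_H$ the orthogonal projection onto $H$, define the convex function
\[
\chi(z)=\max_{H\in\mathcal H}\big(\|\Pi_Hz\|^2+m_{\operatorname{codim}H}\big)\ge\|z\|^2.
\]
Let $z'$ be the projection of $z$ onto $\{\langle a,\cdot\rangle=1\}$.
Let $H$, of codimension $i$ in $\mathcal E$, attain the maximum at $z'$.
From $\chi(z')\ge\|z'\|^2$ we get $\operatorname{dist}(z',H)^2\le m_i$.
If $H\not\subseteq a^\perp$, then $H\cap a^\perp$ has codimension $i+1$, and its term in the maximum is at least
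\[
\|z'\|^2-\kappa(m_i+1)+m_{i+1}>\|z'\|^2+m_i\ge\chi(z').
\]
This is impossible, so $H\subseteq a^\perp$.
Then $\Pi_Hz'=\Pi_Hz$, and $\chi(z')\le\chi(z)$.
The set $\mathcal K=\{z:\chi(z)\le\chi(0)\}$ has the required properties.

\emph{The profile.}
Put $Z_0=Z_N=0$ and $q_n=p_n+Z_n-Z_{n-1}$.
Choose $Z_1,\dots,Z_{N-1}\in\lambda\mathcal K$ to minimize $\sum_n\|q_n\|^2$.
Property (i) is immediate.
Optimality in $Z_n$ gives
\[
\langle q_{n+1}-q_n,z-Z_n\rangle\le0\qquad\text{for all }z\in\lambda\mathcal K.
\]
For $a\in\mathcal L$, the point $z=Z_n+(\lambda-\langle a,Z_n\rangle)a/\|a\|^2$ lies in $\lambda\mathcal K$.
Therefore
\begin{equation}\label{eq:sign}
\langle a,q_{n+1}-q_n\rangle>0\quad\Longrightarrow\quad\langle a,Z_n\rangle\ge\lambda.
\end{equation}
Both $q_{n+1}-q_n$ and $Z_n$ lie in $\mathcal E$, so \eqref{eq:sign} also holds for the unprojected vectors.
This proves (ii).

For (iii), let $\{i+1,\dots,j\}$ be a maximal interval on which $q_n(x)$ equals its minimum.
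By \eqref{eq:sign} with $a=\pm\mathbf 1_x$, or by the boundary conditions, $Z_i(x)\le0\le Z_j(x)$.
Thus $\sum_{n=i+1}^j(q_n(x)-p_n(x))\ge0$, which gives (iii).
The entries of each $q_n$ are then nonnegative and sum to one, so $\bq$ is a profile.

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

We combine a switching prior, as in~\cite{HW}, with randomized rounding, as in~\cite{KKM}.
Let $\mathcal G$ be the set of vectors in $\mathbb R^{\mathcal Y'}$ with entries in $\{0,-\delta,\dots,-(N^2-1)\delta\}$.
Draw $\gamma_1$ uniformly from $\mathcal G$.
At each later step, keep the previous vector with probability $1-1/N$, and otherwise draw a new one uniformly.
A sequence with $j$ changes has probability at least $e^{-1}(N|\mathcal G|)^{-j-1}$.
Given the sequence, draw the symbols independently, the $i$th with law proportional to $e^{\gamma_i(y)}$.
Let $\pi'$ be the resulting law.
For every sequence with $j$ changes,
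\begin{equation}\label{eq:prior}
\ln\pi'(\by)\ge\sum_i\Big(\gamma_i(y_i)-\ln\sum_ye^{\gamma_i(y)}\Big)-1-(j+1)\ln(N|\mathcal G|).
\end{equation}

Take one variable $\omega$ uniform on $[0,1)$, and set $\gamma_i(y)=\delta\lfloor\omega+\delta^{-1}\ln r_i(y)\rfloor$.
These vectors lie in $\mathcal G$.
The variable $\gamma_i(y)$ has mean $\ln r_i(y)$ and lies in an interval of length $\delta$.
Hoeffding's lemma gives $\mathbb Ee^{\gamma_i(y)}\le r_i(y)e^{\delta^2/8}$, and Jensen's inequality then gives $\mathbb E\ln\sum_ye^{\gamma_i(y)}\le\delta^2/8$.
Since $\Pr(\lfloor\omega+a\rfloor\ne\lfloor\omega+b\rfloor)\le|a-b|$, we also have
\[
\mathbb Ej\le\frac1\delta\sum_{i<n}\|\ln r_{i+1}-\ln r_i\|_1.
\]
Averaging \eqref{eq:prior} over $\omega$ and using $|\mathcal G|\le N^{2|\mathcal Y|}$ completes the proof.

\section{Proof of Theorem~\ref{thm:two}(b)}\label{app:two}

Write $D=C_1-C_0$ and $F_0=1-e^{-\alpha\tau_0}$, and let $\bar V>0$ bound $V_1$ and $V_2$.
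Let $\tau$ be the jump time, truncated at 1.
It has density $\alpha e^{-\alpha\tau}$ on $[0,1)$ and an atom of mass $e^{-\alpha}$ at 1.
For a given profile, $J(q)$ equals
\[
J(\tau)=\int_0^\tau I_1(q(t))\,dt+\int_\tau^1I_2(q(t))\,dt,
\]
and $U(\tau)$ is defined in the same way.
Let $\psi(q)=\Pr(J(\tau)+\sqrt{U(\tau)/N}\,G\le R)$.
We show that $\inf_q\psi(q)$ has the claimed expansion.
The argument applies equally when $R$, and with it $\tau_0$, is moved by $o(\epsilon_N)$.
Since $\Delta_N/N=o(\epsilon_N)$, the result then follows from \eqref{eq:main}.

\emph{Upper bound.}
Consider the line through $Q_0$ and $Q_1$.
As $Q_0$ has full support, $I_1$ and $I_2$ are smooth near $Q_0$, and $\bar I$ has zero derivative there.
By concavity, $I_1$ has derivative at least $D$ in the direction $Q_1-Q_0$.
So $I_1-I_2=(I_1-\bar I)/(1-\theta)$ has nonzero derivative.
Near $Q_0$, we may therefore parametrize the line as $Q^\sigma$, where
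\[
I_1(Q^\sigma)-I_2(Q^\sigma)=\sigma,\qquad I_2(Q^\sigma)=C_0-\theta\sigma+O(\sigma^2).
\]
Fix $\zeta>0$, and put $\sigma_N=(\ln N)^{-1/4}$ and $t_1=\tau_0+(\theta\sqrt{V_*}+\zeta)\epsilon_N/D$.
On $[t_1,1]$, define
\[
\varphi(t)=\min\Big\{\sigma_N(t-t_1),\ (\sqrt{\bar V}+\zeta)\epsilon_N,\ (\sqrt{V_*}+\zeta)\epsilon_N+\sigma_N(1-t)\Big\}.
\]
This function rises, stays flat, and then falls, and $\int(\varphi')^2=O(\sigma_N\epsilon_N)$.
Use $Q_1$ before $t_1$ and $Q^{\varphi'(t)}$ afterwards.
For large $N$,
\[
J(t_1)=C_0+t_1D-\theta\varphi(1)+o(\epsilon_N)=R+\big((1-\theta)\zeta+o(1)\big)\epsilon_N>R.
\]
Hence $J(\tau)=J(t_1)+\varphi(\tau)>R+\varphi(\tau)$ for all $\tau\ge t_1$.

Integrating the Gaussian tail shows that the rising part contributes $O(1/(\sigma_N\sqrt N))=o(\epsilon_N)$ to $\psi(q)$.
On the falling part and at $\tau=1$, we have $U(\tau)=V_*+o(1)$.
So $\varphi(\tau)\ge\sqrt{U(\tau)}\,\epsilon_N$ there, and the same holds on the flat part.
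These values of $\tau$ contribute at most $\Phi(-\sqrt{\ln N})\le N^{-1/2}$.
It follows that $\psi(q)\le1-e^{-\alpha t_1}+o(\epsilon_N)$.
Letting $\zeta\downarrow0$ gives the upper bound.

\emph{Lower bound.}
Take profiles within $1/N$ of the infimum, so that $\psi\le F_0+O(\epsilon_N)$.
Let $b=J(1)-R$, and let $p=\Pr(b+\sqrt{U(1)/N}\,G\le0)$.
We have $e^{-\alpha}p\le\psi$ and $F_0<e^{-\alpha}$, so $p$ is bounded away from one.
This gives $b\ge-O(N^{-1/2})$.
Expanding $\theta J(1)+(1-\theta)J(\tau)$ yields
\begin{equation}\label{eq:identity}
(1-\theta)(J(\tau)-R)=(\tau-\tau_0)D-\theta b-E(\tau),
\end{equation}
where
\[
E(\tau)=\int_0^\tau\big(C_1-I_1(q(t))\big)\,dt+\int_\tau^1\big(C_0-\bar I(q(t))\big)\,dt\ge0.
\]
Put $\tau_1=\tau_0+\theta b/D$.
For $\tau<\min\{\tau_1,1\}$, \eqref{eq:identity} gives $R-J(\tau)\ge(\tau_1-\tau)D$.
Given such a $\tau$, the event in $\psi$ has probability at least $\Phi\big((\tau_1-\tau)D\sqrt{N/\bar V}\big)$.
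Integrating and adding the atom, we get
\begin{equation}\label{eq:psi}
\psi\ge1-e^{-\alpha\min\{\tau_1,1\}}-O(N^{-1/2})+e^{-\alpha}p.
\end{equation}
Comparison with $\psi\le F_0+O(\epsilon_N)$ shows that $b\to0$ and $p=O(\epsilon_N)$.
Since $\ln\Phi(-z)\sim-z^2/2$ as $z\to\infty$, the estimate on $p$ forces
\begin{equation}\label{eq:margin}
b\ge(1-o(1))\sqrt{U(1)}\,\epsilon_N.
\end{equation}

It remains to identify $U(1)$.
Suppose that $E(\tau_0)$ is bounded away from zero along a subsequence.
The functions $E$ are uniformly Lipschitz and $b\to0$.
By \eqref{eq:identity}, there is then a fixed $\zeta>0$ such that eventually $J(\tau)\le R-\zeta$ for $|\tau-\tau_0|\le\zeta$.
Together with the bound for $\tau<\tau_1$, this gives $\liminf\psi\ge1-e^{-\alpha(\tau_0+\zeta)}>F_0$ along the subsequence, a contradiction.
So $E(\tau_0)\to0$.
By compactness and the uniqueness of the maximizers, the profiles converge in measure to $Q_1$ on $[0,\tau_0]$ and to $Q_0$ on $[\tau_0,1]$.
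Thus $U(1)\to V_*$, and \eqref{eq:psi} and \eqref{eq:margin} give the lower bound.

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $\lambda=\lceil N^{1/3}\rceil$.
For a codeword with sign pattern $(a_1,\dots,a_N)$, write $Z_n=\sum_{i\le n}a_i$ and $\Sigma=\sum_ns_na_n$.
The receiver sees the pattern and $(N+\Sigma)/2$ of the bits.
Confining $Z_n$ to a strip of width $\lambda$ costs about $N/\lambda^2$ nats, and it limits the loss of bits to about $\lambda$.
This balance is familiar from the range of a random walk~\cite{DV}.

\emph{Achievability.}
The adjacency matrix of the path on $\{-\lambda,\dots,\lambda\}$ has the eigenvector $\cos(\pi z/(2\lambda+2))$, whose largest entry is at $z=0$.
Hence the number of patterns with $\max_n|Z_n|\le\lambda$ is at least
\[
\Big(2\cos\frac\pi{2\lambda+2}\Big)^N=2^Ne^{-O(\lambda)}.
\]
Draw the codewords independently, each with a uniform pattern of this kind and uniform bits.
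Fix $k$ so that the state has more than $k$ runs with probability at most $\varepsilon/2$.
On the other state sequences, $\Sigma\ge-2k\lambda$.
A given competing codeword then agrees with the received pattern and bits with probability at most $2^{-3N/2}e^{O(k\lambda)}$.
A union bound gives $\ln M^*\ge\frac32N\ln2-O(\lambda)$, and the decoder needs no state information.

\emph{Converse.}
Condition on exactly one change in $S_1,\dots,S_N$.
This event has probability $\alpha e^{-\alpha}+o(1)$.
Given it, $\Sigma=\pm(2Z_\tau-Z_N)$, where $\tau$ is uniform on $\{1,\dots,N-1\}$ and the sign is uniform and independent of $\tau$.
Let $\mathcal B$ be the set of patterns with $|2Z_\tau-Z_N|\le\lambda$ for at least half of the values of $\tau$.

We claim that $|\mathcal B|\le2^Ne^{-\Omega(\lambda)}$.
Let the pattern be uniform, fix an integer $z$, and count the times at which $|2Z_n-z|\le\lambda$.
Cut time into segments of length $\ell=100\lambda^2$.
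After $j$ steps, a simple random walk is at any given point with probability at most $j^{-1/2}$.
Given the past, the expected count in a segment is therefore at most $2(\lambda+1)\sqrt\ell\le\ell/4$.
By Azuma's inequality, the total count reaches $(N-1)/2$ with probability at most $e^{-\Omega(N/\ell)}=e^{-\Omega(\lambda)}$.
A union bound over the $N+1$ possible values $z$ of $Z_N$ proves the claim.

Call a message \emph{weak} for $\bs$ if $\Sigma<-\lambda$, or if its pattern is in $\mathcal B$ and $\Sigma\le0$.
Because the sign of $\Sigma$ is symmetric, every message is weak with conditional probability at least $1/4$.
For fixed $\bs$, the number of outputs that weak messages can produce is at most
\[
2^N2^{(N-\lambda)/2}+|\mathcal B|\,2^{N/2}\le2^{3N/2}e^{-c\lambda}
\]
for some constant $c>0$.
The channel is deterministic given $\bs$, so at most this many weak messages are decoded correctly, even when the receiver knows $\bs$.
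If $\ln M\ge\frac32N\ln2-c\lambda/2$, the failure probability is thus at least $\alpha e^{-\alpha}/4-o(1)$, which exceeds $\varepsilon$ for large $N$.

\end{document}
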